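# Forbidden Subposets and the Approximability of Partially-Ordered Knapsack and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best ratio known for minimizing total weighted completion time on one machine under precedence constraints is 2. Smaller ratios are known for a number of special classes of orders. We determine when such an improvement is possible for every class defined by a finite list of forbidden subposets. If some forbidden poset has an acyclic comparability graph, we give a polynomial-time $(2-\beta)$-approximation, where $\beta>0$ depends on the list. If none does, we show that the class is as hard to approximate as the unrestricted problem, so that 2 is optimal under the hypothesis of Bansal and Khot. We prove a second dichotomy for the partially-ordered knapsack problem. If some forbidden poset is a subposet of the incidence poset of a tree, there is an $O(\log^3 n)$-approximation. Otherwise a polylogarithmic ratio on the class would give one for densest $k$-subgraph on arbitrary graphs.

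## 1 Introduction

Let $P=(N,\prec)$ be a poset on $n$ jobs, where job $j$ has a nonnegative rational processing time $p_j$ and weight $w_j$. For $S\subseteq N$, write $p(S)$ and $w(S)$ for the corresponding sums, and put ${\downarrow}S=\{i : i\preceq j\text{ for some }j\in S\}$. A set $I$ with ${\downarrow}I=I$ is an *ideal*. The *partially-ordered knapsack* problem (POK) asks for a heaviest ideal $I$ with $p(I)\le b$. The scheduling problem $1|prec|\sum w_jC_j$ asks for a linear extension that minimizes the weighted sum of completion times. We write approximation ratios for both problems as numbers that are at least 1.

Several 2-approximations are known for the scheduling problem [6, 12, 18]. Bansal and Khot [4] showed that no smaller constant is possible if a strengthened form of the Unique Games Conjecture holds and $\mathcal P\ne\mathcal{NP}$. We call this assumption the *Bansal–Khot hypothesis*. POK contains densest $k$-subgraph (DkS), for which the best ratio known is $O(n^{1/4+\varepsilon})$ [5]. Under the Small Set Expansion Hypothesis, POK is hard to approximate within $n^{1-\varepsilon}$ [10].

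Progress has therefore come from restricting the order. Johnson and Niemi [14] gave an FPTAS for POK on out-trees. Woeginger [22] turned pseudopolynomial POK algorithms into scheduling ratios near 1.618, and applied this to interval orders and convex bipartite orders. Kolliopoulos and Steiner [15] did the same for 2-dimensional orders and for bipartite complements of chordal bipartite orders. Scheduling was later shown to be polynomial on 2-dimensional orders [2] and to have a PTAS on interval orders [21]. The most general result is that of Ambühl, Mastrolilli, Mutsanas and Svensson [3]. It gives the ratio $2-2/f$ for fractional dimension $f$, provided a fractional realizer can be sampled.

These results leave open which restrictions help and which do not. We answer this for all restrictions given by finitely many forbidden subposets. Subposets are always induced. For a finite set $\mathcal F$ of finite posets, a poset is *$\mathcal F$-free* if none of its subposets is isomorphic to a member of $\mathcal F$. A *bipartite forest* is a poset whose comparability graph has no cycle; in particular it has no 3-element chain. A bipartite forest is *thin* if each element has at most two predecessors.

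**Scheduling.** If $\mathcal F$ contains a bipartite forest, then $1|prec|\sum w_jC_j$ has a $(2-\beta)$-approximation on $\mathcal F$-free orders, for some $\beta=\beta(\mathcal F)>0$. If it contains none, then a $\rho$-approximation on $\mathcal F$-free orders gives a $(\rho+\varepsilon)$-approximation on all orders, for every $\varepsilon>0$. Both statements are unconditional. Under the Bansal–Khot hypothesis, the factor 2 can thus be beaten exactly when a bipartite forest is forbidden (Corollary 6.1).

Many earlier classes meet this condition. Series-parallel orders exclude the 4-element fence, interval orders exclude two disjoint 2-chains, and 2-dimensional orders exclude a subdivided claw. The bipartite class of [15] excludes three disjoint 2-chains. Our $\beta$ is very small and does not improve the ratios for those classes. The theorem also covers, for any fixed $t$, the orders with no $t$-element fence and the orders in which no job has $t$ pairwise incomparable predecessors. For general $t$ we know of no earlier ratio below 2 in either case.

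The theorem is not a consequence of [3]. The standard examples have unbounded fractional dimension, although they exclude three disjoint 2-chains. Conversely, [3] covers orders of dimension $d\ge3$ with a given realizer, and our condition does not.

**POK.** If $\mathcal F$ contains a thin bipartite forest, then POK has an $O(\log^3 n)$-approximation on $\mathcal F$-free orders, with no violation of the capacity. If it contains none, a polylogarithmic ratio on these orders would give one for DkS (Corollary 6.2).

The algorithm works more generally, on every class of posets that excludes the incidence posets of all graphs of sufficiently large minimum degree. These are the posets through which DkS enters POK, so in this sense DkS is the only obstacle to a polylogarithmic ratio. The two dichotomies have different boundaries: forbidding three incomparable elements below a fourth helps for scheduling, but leaves POK as hard as DkS.

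**Methods.** Our starting point is Theorem 7.2 of [15], whose proof shows that very weak knapsack solutions suffice to beat 2. It is enough to find an ideal that has a constant fraction of the weight and omits a constant fraction of the processing time. Such an ideal is a large anticomplete pair in a bipartite graph.

Scott, Seymour and Spirkl [19] proved that sparse bipartite graphs without a fixed induced tree contain such pairs. Their work extends that of Chudnovsky, Scott, Seymour and Spirkl [7]. We have to find the pair, in a weighted graph, so we give a self-contained algorithmic proof. Ordered blocks, rainbow trees rooted at the left or right end, and vertices carrying private branches all come from [7, 19]. We replace their uniformity and concavity arguments by sorting degrees and by a cup game of the kind studied in [9].

The POK algorithm is independent of this. It combines Clarkson–Shor counting [8] with a decomposition into layers. The hardness proofs use an expander version of the familiar reduction to large girth (see, e.g., [11]).

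Section 2 translates posets into bipartite graphs. Section 3 finds anticomplete pairs, and Section 4 applies them to scheduling. Section 5 gives the POK algorithm, and Section 6 gives the reductions and the two dichotomies. All algorithms and reductions are deterministic. Their running times are polynomial, with exponents that depend on the forbidden posets.

## 2 Posets and red-blue graphs

A *red-blue graph* is a bipartite graph with a specified red side and blue side. A *copy* of one red-blue graph in another is an induced subgraph that is isomorphic to it with colours preserved. A graph with no copy of $T$ is *$T$-free*. We write $\Gamma(v)$ for the neighbourhood of $v$. Two vertex sets are *anticomplete* if no edge joins them.

As in [15, 22], a poset $P$ gives a red-blue graph $G_P$. It has one red and one blue vertex for each job, and red $i$ is adjacent to blue $j$ when $i\preceq j$.

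**Lemma 2.1** *Let $H$ be an induced subgraph of $G_P$ with no 4-cycle. The vertices of degree at least 2 in $H$ represent distinct jobs. The only comparabilities among these jobs are those given by edges of $H$.*

**Proof.** Consider vertices of degree at least 2 in $H$. If two of the same colour represent comparable jobs, their neighbourhoods are nested, which gives a 4-cycle. Suppose that $x$ is red, $y$ is blue and $y\preceq x$. Then every neighbour of $y$ is adjacent to every neighbour of $x$, which again gives a 4-cycle. Finally, $x\preceq y$ holds exactly when $xy$ is an edge. ∎

**Corollary 2.1** *For every bipartite forest $F$ there is a red-blue tree $T$ such that $G_P$ is $T$-free whenever $P$ is $F$-free.*

**Proof.** Take the comparability graph of $F$, with the minimal elements red and the others blue. Join its components by paths through new vertices to form a tree. Add leaves until every original vertex has degree at least 2, and apply Lemma 2.1. ∎

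## 3 Anticomplete pairs in graphs without a tree

In this section the vertices carry a nonnegative rational measure $\mu$. An *anticomplete pair* consists of a red set and a blue set that are anticomplete. For the uniform measure, the existence part of the next theorem is due to [19].

**Theorem 3.1** *For every red-blue tree $T$ there are $\varepsilon>0$ and a polynomial-time algorithm with the following property. Its input is a $T$-free red-blue graph in which both sides have measure 1 and $\mu(\Gamma(v))\le\varepsilon$ for every $v$. It returns an anticomplete pair in which both sets have measure at least $\varepsilon$.*

We may assume that $T$ has $k\ge2$ vertices and that $\varepsilon\le1/2$. Delete the vertices of measure zero. If some $v$ has $\mu(v)>\varepsilon$, then $\{v\}$ and its non-neighbours of the other colour form the required pair. For the rest of the section we therefore assume
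$$0<\mu(v)\le\varepsilon\quad\text{and}\quad\mu(\Gamma(v))\le\varepsilon\qquad\text{for all }v.$$
In particular, for $\omega\ge\varepsilon$, a set of measure at least $\omega$ can be *trimmed* to have measure in $[\omega,2\omega]$.

### 3.1 Layouts and certificates

A *$(q,\omega)$-layout* is a sequence of $q$ red sets together with a sequence of $q$ blue sets. These sets are called *classes*. They are pairwise disjoint and have measures in $[\omega,2\omega]$.

A copy of a tree is *rainbow* if its vertices lie in distinct classes. A rainbow copy of a rooted tree has *type* (red, left) if its root is red and lies in an earlier class than all its other red vertices. The types (red, right), (blue, left) and (blue, right) are defined in the same way.

The binomial tree $B_0$ is a single vertex. The tree $B_h$ is obtained from two copies of $B_{h-1}$ by making the root of one a child of the root of the other. Thus the children of the root of $B_h$ are roots of $B_0,\dots,B_{h-1}$. By induction, every rooted tree on at most $h+1$ vertices is a subtree of $B_h$ with the same root.

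A *certificate* for a layout consists of:

- a red-blue tree $S$ on at most $k$ vertices that has no rainbow copy;
- for each of the four types $\theta$, an integer $0\le h_\theta\le k$ such that $B_{h_\theta}$ has no copy of type $\theta$.

Its *size* is $|S|+\sum_\theta h_\theta$. Since classes are nonempty, every certificate has $|S|\ge2$ and $h_\theta\ge1$. A certificate stays valid when classes are dropped or shrunk. In a $T$-free graph, every layout has the certificate with $S=T$ and all $h_\theta=k$, of size $5k$.

The algorithm will repeatedly find either an anticomplete pair or a smaller certificate. It uses the following lemma, which also holds with the colours exchanged.

**Lemma 3.1** *Let $A_1,\dots,A_q$ be disjoint red sets with measures in $[\omega,2\omega]$, and let $R$ be a blue set. Suppose that $d\le\mu(\Gamma(x)\cap R)\le\Lambda d$ for all $x\in\bigcup A_i$, where $d>0$. Suppose also that $\varepsilon\le\omega/(32q\Lambda)^q$. Then in polynomial time one can find sets $A_i'\subseteq A_i$ of measure at least $\omega/(2(32q\Lambda)^q)$ with the following property. Every vertex of $A_i'$ has a neighbour in $R$ that has no neighbour in any $A_j'$ with $j\ne i$.*

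**Proof.** Put $A=\bigcup A_i$, $K=4q\Lambda$ and $\alpha_i=\omega/(8K)^i$. If $A'\subseteq A$ has measure at least $\omega/2$, then double counting gives
$$\sum_{v\in R}\mu(v)\,\mu(\Gamma(v)\cap A')\ge d\omega/2,\qquad \sum_{v\in R}\mu(v)\,\mu(\Gamma(v)\cap A)\le Kd\omega/2.$$
So some $v\in R$ has a neighbour in $A'$ and satisfies $\mu(\Gamma(v)\cap A)\le K\mu(\Gamma(v)\cap A')$.

We choose such vertices in stages $i=1,\dots,q$. For each choice in stage $i$, let $A'$ be the part of $A_i$ with no neighbour among the vertices chosen so far. Add $\Gamma(v)\cap A'$ to a set $C_i$, which starts empty. The stage ends when $\mu(C_i)\ge\alpha_i$.

At all times $\mu(C_i)\le\alpha_i+\varepsilon\le2\alpha_i$. Hence the neighbours in $A$ of the stage-$i$ vertices have measure at most $2K\alpha_i=\alpha_{i-1}/4$. For every $i\ge0$, the stages after the $i$-th therefore cover measure at most $\alpha_i/2$ of $A$. With $i=0$, this shows that $\mu(A')\ge\omega/2$ at every choice.

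Let $A_i'$ be $C_i$ without the neighbours of vertices from later stages. Then $\mu(A_i')\ge\alpha_i/2$. Each vertex of $A_i'$ has a neighbour from stage $i$ and none from any other stage. ∎

### 3.2 Shrinking a certificate

**Lemma 3.2** *For every $q\ge1$ there are an integer $q'$ and $\gamma\in(0,1)$, depending only on $k$ and $q$, with the following property. Suppose that we are given a $(q',\omega)$-layout with a certificate, and that $\varepsilon\le\gamma\omega$. Then in polynomial time one can find either*

*(a) an anticomplete pair in which both sets have measure at least $\gamma\omega$, or*

*(b) a $(q,\gamma\omega)$-layout with a certificate of smaller size.*

**Proof.** Choose $m$ with $\sum_{j=1}^{m-1}1/j\ge6k$, and set
$$L=2^k,\qquad \kappa=\frac1{8mL},\qquad M=8q^4,\qquad g=\frac{4M}{\kappa^m},\qquad q'=mg,$$
$$\omega_1=\frac{\kappa^m\omega}4,\qquad \omega_2=\frac{\omega_1}{4M},\qquad \gamma\omega=\frac{\omega_2}{2(64qL)^q}.$$
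Let the certificate be $(S,(h_\theta))$. A *full tree* is a copy of $B_{h_\theta-1}$ of type $\theta$, for some $\theta$. It has at most $L/2$ vertices.

*Groups and cells.* Divide the layout into $m$ *groups*. Group $i$ consists of the red and blue classes with indices $(i-1)g+1,\dots,ig$. All groups start *live*, and one is *retired* in each round.

A live group has a red *cell* and a blue cell, initially the unions of its classes of each colour. Each cell has a *level*, initially 0, and is *mature* if its level is at least $k$. The level of a group is the sum of the levels of its two cells. After $t$ rounds the following will hold.

1. Every cell of a live group has measure at least $a_t=\kappa^tg\omega$.
2. Every vertex $v$ in such a cell of level $\ell$ has a list of $\ell$ *branches*. These are pairwise anticomplete rainbow copies of rooted trees, lying in distinct retired groups. In each branch, $v$ is adjacent to the root and to no other vertex. All branches after the first $k$ are full trees.
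3. The branches belonging to vertices of one live group are anticomplete to the cells of every other live group.

*Round $t+1$.* Retire a live group of least level, and call its two cells the *source*. The vertices in the remaining live cells are *targets*. We select rooted trees in the source one at a time. A target is *touched* once it has a neighbour in a tree selected in this round. Let $R$ be the current set of untouched targets.

Two kinds of selection are allowed:

- A full tree *credits* the vertices of $R$ that are adjacent to its root and to none of its other vertices.
- A single vertex, selected as a *stub*, credits its neighbours in $R$ that lie in cells that are not mature.

A selection is *efficient* if it credits a nonempty set, and the measure it newly touches is at most $L$ times the measure it credits. We make efficient selections until the total credited measure reaches $a_t/(4L)$. One selection credits at most $\varepsilon\le a_t/(4L)$. So throughout the round the touched measure is at most $a_t/2$.

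**Claim 3.1** *Whenever a selection is needed, one can find in polynomial time an efficient selection, or outcome (a), or outcome (b).*

Assume the claim for now, and suppose that the round ends without (a) or (b). Some cell contains credited measure at least $a_t/(8mL)=a_{t+1}$. Replace this cell by its credited vertices and raise its level by 1. Give each of these vertices, as a new branch, the tree that credited it. Replace every other live cell by its untouched part.

Properties 1 and 3 hold by construction. A new branch lies in the source, so by the old property 3 it is anticomplete to the earlier branches of the same vertex. Mature cells are credited only by full trees. Hence property 2 holds as well.

*Some round gives (a) or (b).* Suppose that $m-1$ rounds are completed. Retiring a group of least level does not lower the average level of the live groups. A round that leaves $j$ live groups therefore raises this average by at least $1/j$. So the last group has level at least $6k$, and one of its cells has level at least $3k$.

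A vertex $v$ of that cell has at least $2k$ full branches. Their roots have the colour opposite to $v$, so at least $k$ of them have a common type $\theta$. Put $h=h_\theta$ and take $h$ of these branches. They lie in distinct groups. Let $Q$ be the one in the leftmost group if $\theta$ is a left type, and the one in the rightmost group otherwise.

Prune the other $h-1$ branches to $B_0,\dots,B_{h-2}$. With $v$ they form a copy of $B_{h-1}$ rooted at $v$. Making $v$ a child of the root of $Q$ gives a copy of $B_h$ of type $\theta$. This contradicts the certificate. It remains to prove the claim.

**Proof of claim.** For a source vertex $x$, put $d(x)=\mu(\Gamma(x)\cap R)$. If $d(x)>0$ and at least half of this measure lies in cells that are not mature, then $x$ is an efficient stub. So assume that, for every source vertex $x$,
$$\text{at least half of }d(x)\text{ lies in mature cells.}\tag{1}$$

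If the source vertices of one colour with $d(x)=0$ have measure at least $\omega_1$, they give (a) together with the vertices of $R$ of the other colour. Assume that this is not the case.

Each source cell has measure at least $4g\omega_1$, and each of its $g$ classes has measure at most $2\omega$. Thus at least $g\omega_1/\omega=M$ classes meet the cell in measure at least $2\omega_1$. Keep $M$ such classes of each colour, restricted to source vertices with $d(x)>0$. Each has measure at least $\omega_1$.

*Sorting by degree.* We now rank these $2M$ classes by repeating the following step. In each unranked class, list the vertices by decreasing $d$, and take the shortest initial segment of measure at least $\omega_2$. Choose the class whose segment has the largest minimum of $d$. Replace that class by its segment and give it the next rank. Delete the other segments from their classes.

A segment has measure at most $2\omega_2$, and $\omega_1=4M\omega_2$, so the segments always exist. At the end every class has measure in $[\omega_2,2\omega_2]$. Moreover $d(x)\ge d(y)$ whenever the class of $x$ is ranked before the class of $y$.

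Among the first $M$ classes, at least $M/2$ have the same colour, say red. Then at least $M/2$ of the last $M$ classes are blue, and we keep $q$ of those. Since $M/2=(2q^2)^2$, the Erdős–Szekeres theorem gives $2q^2$ red classes among the first $M$ whose rank order is either their layout order or its reverse. Cut them into $2q$ batches of $q$ consecutive classes. Call a batch *flat* if the largest value of $d$ on it is at most $L$ times the smallest.

*Case 1: no batch is flat.* Take one class from each odd-numbered batch. Any two of these are separated by a batch that is not flat. So every value of $d$ on the higher-ranked one is more than $L$ times every value on the other. Trim these $q$ red classes and the $q$ blue classes to form a $(q,\gamma\omega)$-layout, in the inherited order.

Let $\theta$ be (red, left) if rank order agrees with layout order, and (red, right) otherwise. Search exhaustively for a copy $Q$ of $B_{h_\theta-1}$ of type $\theta$ in the new layout. If there is none, lowering $h_\theta$ gives (b).

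Otherwise let $r$ be the root of $Q$. Every other red vertex of $Q$ has $d$-value at most $d(r)/L$, and every blue vertex has $d$-value at most $d(r)$. So $Q$ credits measure at least $d(r)/2>0$ and newly touches measure at most $Ld(r)/2$. It is efficient.

*Case 2: some batch $A_1,\dots,A_q$ is flat.* By (1), Lemma 3.1 applies with $\omega_2$ in place of $\omega$, with $\Lambda=2L$, and with the blue vertices of $R$ in mature cells as the blue set. Trim the resulting sets $A_i'$ and the $q$ blue classes to form a $(q,\gamma\omega)$-layout, in the inherited order.

Root $S$ at a red vertex. Let $y$ be a deepest blue vertex and $u$ its parent. All children of $y$ are leaves. Let $S'$ be the tree obtained by deleting $y$ and its children. We show that the new layout has no rainbow copy of $S'$, which gives (b).

Suppose that it has one. By Lemma 3.1, some vertex $v$ in a mature target cell is adjacent to the image of $u$ and to no other vertex of the copy. The roots of the first $k$ branches of $v$ are adjacent to $v$. They lie in distinct groups retired in earlier rounds, and by property 3 they have no neighbours in the source. Adding $v$ and as many of these roots as $y$ has children gives a rainbow copy of $S$ in the original layout. This is a contradiction, and the claim and the lemma follow. ∎

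**Proof of Theorem 3.1.** Put $q_0=1$. For $i=0,\dots,5k-1$, let $q_{i+1}$ and $\gamma_i$ be the constants that Lemma 3.2 gives for $q=q_i$. Put $\omega=1/(2q_{5k})$ and $\varepsilon=\omega\prod_i\gamma_i$.

Form a $(q_{5k},\omega)$-layout greedily, and give it the certificate of size $5k$. Apply Lemma 3.2 repeatedly. The size of a certificate is positive, so outcome (b) cannot occur $5k$ times. Hence outcome (a) occurs, with both measures at least $\varepsilon$. ∎

## 4 Applications to scheduling

We first obtain a constant ratio for POK when the capacity may be exceeded by a fixed fraction of the total processing time.

**Theorem 4.1** *For every bipartite forest $F$ and every $\eta\in(0,1)$ there are $c>0$ and a polynomial-time algorithm with the following property. Given a POK instance on an $F$-free poset, it returns an ideal $I$ with $p(I)\le b+\eta\,p(N)$ whose weight is at least $c$ times the optimum for capacity $b$.*

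**Proof.** Let $I^*$ be an optimal ideal. We may assume that $p(N)=1$ and $w(I^*)>0$. Take $T$ from Corollary 2.1 and $\varepsilon$ from Theorem 3.1, and put $\xi=\varepsilon\eta/2$.

Start with $J=\emptyset$, and add ${\downarrow}j$ to $J$ as long as some $j\in I^*$ has $p({\downarrow}j\setminus J)>\xi$. This takes at most $1/\xi$ steps. The algorithm tries every ideal $J$ with $p(J)\le b$ that is generated by at most $1/\xi$ jobs. For one of them, the set
$$Y=\{j : p({\downarrow}j\setminus J)\le\xi\}$$
contains $I^*$. Trials with $w(Y)=0$ are discarded.

Put $X={\downarrow}Y\setminus J$. If $p(X)\le\eta$, record the ideal $J\cup X$. Otherwise consider the subgraph of $G_P$ on red $X$ and blue $Y$. In it, $\sum_{x\in X}p_x\,w(\Gamma(x))\le\xi w(Y)$. So the vertices $x$ with $w(\Gamma(x))>\varepsilon w(Y)$ have total processing time at most $\xi/\varepsilon=\eta/2$. The remaining set $X'$ has $p(X')\ge\eta/2$, and every $y\in Y$ has $p(\Gamma(y)\cap X')\le\xi\le\varepsilon p(X')$.

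Apply Theorem 3.1 to $X'$ and $Y$, with the measures $p/p(X')$ and $w/w(Y)$. It gives an anticomplete pair $A,B$ with $p(A)\ge\xi$ and $w(B)\ge\varepsilon w(Y)$. Replace $Y$ by $B$ and repeat.

Since $A$ is disjoint from ${\downarrow}B$, each repetition lowers $p(X)$ by at least $\xi$. Thus an ideal is recorded after at most $1/\xi$ repetitions. The heaviest recorded ideal has weight at least $\varepsilon^{1/\xi}w(I^*)$. ∎

An instance is *indecomposable* if $w(I)p(N)\le p(I)w(N)$ for every ideal $I$. Sidney's decomposition [20] splits any instance, in polynomial time, into a sequence of indecomposable subposets that some optimal schedule processes in that order (see also [6, 16, 18]). A $\rho$-approximation for each of these subposets therefore gives one for the whole instance. The remaining argument follows the proof of Theorem 7.2 in [15].

**Theorem 4.2** *For every bipartite forest $F$ there is $\beta>0$ such that $1|prec|\sum w_jC_j$ has a polynomial-time $(2-\beta)$-approximation on $F$-free posets.*

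**Proof.** Subposets of $F$-free posets are $F$-free, so assume that the instance is indecomposable. If $p(N)=0$ or $w(N)=0$, every schedule is optimal. Otherwise scale so that $p(N)=w(N)=1$.

Apply Theorem 4.1 with $b=1/2$ and $\eta=1/4$. Schedule the resulting ideal $I$ first and the other jobs afterwards, in any feasible order.

If a schedule has completed weight $W(t)$ by time $t$, its cost is $\int_0^1(1-W(t))\,dt\le1$. Let $W^*$ be this function for an optimal schedule. Indecomposability gives $W^*(t)\le t$, so the optimum is at least $1/2$.

If $W^*(1/2)<1/4$, the optimum is at least $1/2+\int_{1/4}^{1/2}(t-1/4)\,dt=17/32$. The ratio is then at most $2-2/17$.

Otherwise some ideal has processing time at most $1/2$ and weight at least $1/4$. Hence $w(I)\ge c/4$, while $p(I)\le3/4$. Our schedule then costs at most $1-c/16$, and the ratio is at most $2-c/8$. ∎

## 5 POK on incidence-sparse orders

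The *incidence poset* of a simple graph consists of its vertices and edges, with each edge above its two ends. For an integer $\Delta\ge1$, call a poset *$\Delta$-sparse* if it contains no incidence poset of a graph with minimum degree greater than $\Delta$.

A family $\mathcal E$ of subsets of $V$, with repetitions allowed, is *$\Delta$-sparse* if for every $S\subseteq V$ there are at most $\Delta|S|$ distinct two-element sets of the form $e\cap S$ with $e\in\mathcal E$. In the language of [1], its Delaunay graphs are hereditarily linear. This property survives the deletion of members, and the deletion of elements from $V$.

**Lemma 5.1** *(a) For every thin bipartite forest $F$ there is $\Delta$ such that every $F$-free poset is $\Delta$-sparse.*

*(b) If $P$ is $\Delta$-sparse, then so is the family $({\downarrow}j)_{j\in N}$.*

**Proof.** (a) Regard the minimal elements of $F$ as vertices and the others as edges. Give a new second end to each edge that has only one, and join the components by new edges. This shows that $F$ is a subposet of the incidence poset of a tree $H_0$. Take $\Delta=|V(H_0)|$. Every graph of minimum degree greater than $\Delta$ has $H_0$ as a subgraph, so its incidence poset contains $F$.

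(b) Suppose that the two-element sets ${\downarrow}j\cap S$ form a graph with more than $\Delta|S|$ edges. This graph has a subgraph $H$ of minimum degree greater than $\Delta$. Take the red vertices $V(H)$ and, for each edge of $H$, one blue vertex that produces it. They induce in $G_P$ the vertex-edge incidence graph of $H$, which has minimum degree at least 2 and no 4-cycle. By Lemma 2.1, $P$ contains the incidence poset of $H$. ∎

### 5.1 Finding a small dense set

Put $D=8\Delta+1$. The next lemma uses the sampling argument of [8].

**Lemma 5.2** *Let $\mathcal E$ be a $\Delta$-sparse family on $V$. Let $\nu\ge0$ be a function on $V$ with $\nu(e)\le1$ for all $e\in\mathcal E$. Then*
$$\sum\nu_x\nu_y\le D\,\nu(V)\qquad\text{and}\qquad\sum\nu_x\nu_y\nu_z\le3D^2\nu(V).$$
*The sums run over the ordered pairs and triples, with repetitions allowed, that lie in a common member of $\mathcal E$.*

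**Proof.** Delete the elements that have $\nu_x=0$ or lie in no member. Put each remaining $x$ into $S$ independently with probability $\nu_x/2$. If distinct $x,y$ lie in $e$, then $e\cap S=\{x,y\}$ with probability at least $\nu_x\nu_y/8$. The expected number of two-element traces is at most $\Delta\nu(V)/2$. So ordered pairs of distinct elements contribute at most $8\Delta\nu(V)$. Pairs with $x=y$ contribute at most $\nu(V)$. This proves the first bound.

The first bound also holds on every subset of $V$. Hence every nonempty subset has an element $x$ such that the elements of the subset sharing a member with $x$, including $x$, have total $\nu$-value at most $D$. Remove such elements one at a time, and charge each triple to its first removed element. The charge to $x$ is at most $3\nu_xD^2$. ∎

Now give the members of $\mathcal E$ positive weights. Let $w[U]$ be the total weight of the members contained in $U$. The *density* of a nonempty set $U$ is $w[U]/p(U)$.

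**Lemma 5.3** *Let $\mathcal E$ be a nonempty $\Delta$-sparse family of nonempty subsets of $V$, where $|V|\le n$ and $n\ge2$. Suppose that $p(e)\le s$ for all members and $p_x\ge s/n>0$ for all elements. Let $\rho$ be the maximum density. In polynomial time one can find a set $U$ with $p(U)\le8Ds$ and density $\Omega(\rho/(D^2\log^3n))$.*

**Proof.** A densest set can be found by minimum cut computations, as for maximum-rank ideals [16]. Replace $V$ by such a set, and keep only the members inside it. Then $w[V]=\rho\,p(V)$, and every element lies in a member. Let $Z(x)$ be the union of the members containing $x$, and put $r=2Ds$.

*Layers.* Put $X_0=\emptyset$. Obtain $X_\ell$ from $X_{\ell-1}$ by adding all $x$ with $p(Z(x)\setminus X_{\ell-1})\le r$. Apply Lemma 5.2 with $\nu=p/s$ on $V\setminus X_{\ell-1}$ and $\nu=0$ elsewhere. With Markov's inequality, it gives $p(V\setminus X_\ell)\le p(V\setminus X_{\ell-1})/2$. So $X_{\ell^*}=V$ for some $\ell^*=O(\log n)$. Also
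$$p(Z(a)\setminus X_{\ell-1})\le r\qquad\text{for all }a\in X_\ell.\tag{2}$$
The members disjoint from $X_1$ have weight at most $\rho\,p(V\setminus X_1)\le w[V]/2$. We ignore them from now on.

*Stars.* For a remaining member $e$ and $1\le\ell\le\ell^*$, let $\sigma_\ell(e)$ be the power of two with $\sigma_\ell(e)/2<p(e\cap X_\ell)\le\sigma_\ell(e)$. There are $O(\log n)$ possible values.

For $a\in X_\ell$, the *star* $\mathrm{St}(\ell,\sigma,a)$ is the union of the members $e\ni a$ with $\sigma_\ell(e)=\sigma$. It is *small* if its processing time is at most $2r$. Apply Lemma 5.2 to the members with $\sigma_\ell(e)=\sigma$, taking $\nu=p/\sigma$ on $X_\ell$ and $\nu=0$ elsewhere. This gives
$$\sum_{a\in X_\ell}\frac{p_a}{\sigma}\,p\big(\mathrm{St}(\ell,\sigma,a)\cap X_\ell\big)\le D\,p(V).\tag{3}$$

Call $e$ *light at $\ell$* if the elements $a\in e\cap X_\ell$ whose star $\mathrm{St}(\ell,\sigma_\ell(e),a)$ is small account for at least half of $p(e\cap X_\ell)$. By (2), every member is light at 1.

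Classify the members by the largest $\ell$ at which they are light, by $\sigma=\sigma_\ell(e)$, and, if $\ell<\ell^*$, by $\sigma'=\sigma_{\ell+1}(e)$. The heaviest class $\mathcal E'$ has weight $W=\Omega(\rho\,p(V)/\log^3n)$. Fix its parameters, and let $A$ be the set of $a\in X_\ell$ for which $\mathrm{St}(\ell,\sigma,a)$ is small. Every $e\in\mathcal E'$ has $p(e\cap A)\ge\sigma/4$.

*Case 1: $\ell=\ell^*$.* We have $\sum_{a\in A}(p_a/\sigma)\,w[\mathrm{St}(\ell,\sigma,a)]\ge W/4$. By (3), some small star has density at least $W/(4Dp(V))$. Return it.

*Case 2: $\ell<\ell^*$.* Let $A'$ be the set of $a'\in X_{\ell+1}$ for which $\mathrm{St}(\ell+1,\sigma',a')$ is not small. Every $e\in\mathcal E'$ has $p(e\cap A')\ge\sigma'/4$. By (2), each of these stars has processing time more than $r$ inside $X_\ell$. So (3), applied at $\ell+1$, gives
$$\sum_{a'\in A'}\frac{p_{a'}}{\sigma'}\,r\le D\,p(V).\tag{4}$$

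For $a\in A$ and $a'\in A'$, let $C(a,a')$ be the union of the sets $e\cap X_\ell$ over all $e\in\mathcal E'$ containing both. It lies in a small star, so $p(C(a,a'))\le2r$.

Apply the second bound of Lemma 5.2 to $\mathcal E'$. Take $\nu=p/(2\sigma)$ on $X_\ell$, $\nu=p/(2\sigma')$ on $X_{\ell+1}\setminus X_\ell$, and $\nu=0$ elsewhere. Since $\sigma'\ge\sigma$, we get
$$\sum_{a'\in A'}\sum_{a\in A}\frac{p_{a'}}{\sigma'}\,\frac{p_a}{\sigma}\,p(C(a,a'))\le8\sigma\cdot3D^2\nu(V)\le12D^2p(V).\tag{5}$$

Put $c(a')=r+\sum_{a\in A}(p_a/\sigma)\,p(C(a,a'))$. Let $W(a')$ be the weight of the members of $\mathcal E'$ containing $a'$. By (4) and (5), $\sum_{a'\in A'}(p_{a'}/\sigma')\,c(a')\le13D^2p(V)$. On the other hand, $\sum_{a'\in A'}(p_{a'}/\sigma')\,W(a')\ge W/4$. Hence some $a'\in A'$ satisfies
$$W(a')\ge\rho'c(a'),\qquad\text{where }\rho'=\frac{W}{52D^2p(V)}.$$

Start with $U=Z(a')\setminus X_\ell$, so that $p(U)\le r$. Call a member of $\mathcal E'$ *pending* if it contains $a'$ and is not contained in $U$. Adding $C(a,a')$ to $U$ captures every pending member that contains $a$.

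While the pending weight is at least $W(a')/2$, we have
$$\sum_{a\in A}\frac{p_a}{\sigma}\,(\text{weight of the pending members containing }a)\ \ge\ \frac{W(a')}8\ \ge\ \frac{\rho'c(a')}8.$$
So some $C(a,a')$ captures a positive weight that is at least $\rho'p(C(a,a'))/8$. Add such sets until their processing times sum to at least $r$, or the pending weight drops below $W(a')/2$.

In both events $p(U)\le4r=8Ds$. In the first event $w[U]\ge\rho'r/8$. In the second, $w[U]\ge W(a')/2\ge\rho'r/2$. So $U$ has density at least $\rho'/32$. ∎

### 5.2 Meeting the capacity

**Theorem 5.1** *For every fixed $\Delta$, POK on $\Delta$-sparse posets has a polynomial-time $O(\Delta^2\log^3n)$-approximation.*

**Proof.** Let $I^*$ be an optimal ideal, of weight $W^*>0$, and put $\tau=1/(64D)$. Call a job $x$ *popular* if the jobs $j\in I^*$ with $x\preceq j$ have weight at least $\tau W^*$.

By Lemma 5.1(b), a set of size $d$ shattered by the sets ${\downarrow}j$ satisfies $\binom d2\le\Delta d$. So this family has VC-dimension at most $2\Delta+1$. Its dual, formed by the sets $\{j:x\preceq j\}$, has VC-dimension less than $2^{2\Delta+2}$.

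The net theorem [13] states that, in a family of VC-dimension $d$, the members of probability at least $\tau$ can all be hit by $O((d/\tau)\log(d/\tau))$ points of the support. Hence there is an ideal $J\subseteq I^*$ that contains all popular jobs and is generated by a number of jobs bounded in terms of $\Delta$. We try every ideal with that many generators and $p(J)\le b$, and return the best result.

Put $b'=b-p(J)$ and $s=2\tau b'$, so that $8Ds=b'/4$. For the right $J$,
$$\sum_{j\in I^*}w_j\,p({\downarrow}j\setminus J)\le\tau W^*p(I^*\setminus J)\le\tau W^*b'.$$
Thus the jobs $j\in I^*$ with $p({\downarrow}j\setminus J)\le s$ have weight at least $W^*/2$.

We maintain a set $B$ and the ideal $I(B)=\{j:{\downarrow}j\subseteq B\}$. Initially $B=J\cup\{x:p_x\le s/n\}$. If $b'=0$ we stop; for the right $J$, the ideal $I(B)$ then contains $I^*$.

Otherwise consider the nonempty sets ${\downarrow}j\setminus B$ that have processing time at most $s$ and $w_j>0$. Give them the weights $w_j$, apply Lemma 5.3, and add the resulting set to $B$. Repeat until the family is empty or the added sets have total processing time at least $b'/2$. At the end,
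$$p(I(B))\le p(B)\le p(J)+s+b'/2+b'/4\le b.$$

Suppose that $J$ is right and that the final $I(B)$ has weight less than $W^*/4$. Then at every step the members contained in $I^*\setminus B$ have weight at least $W^*/4$, while $p(I^*\setminus B)\le b'$. So the family is never empty, and its maximum density is always at least $W^*/(4b')$. The added sets have total processing time at least $b'/2$. They therefore add weight $\Omega(W^*/(D^2\log^3n))$ to $I(B)$. ∎

## 6 Evidence of hardness

Both reductions replace each vertex by a cloud of copies and each edge by a sparse expander. Write $e(A,B)$ for the number of edges between $A$ and $B$.

**Lemma 6.1** *Fix $g\ge4$. Given a simple graph $H$ and $\eta\in(0,1)$, one can construct, in time polynomial in $|V(H)|/\eta$, integers $M,d$ and a graph $H'$ with the following properties.*

1. *$H'$ has a cloud of $M$ vertices for each vertex of $H$.*
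2. *The clouds of adjacent vertices are joined by a $d$-regular bipartite graph, and there are no other edges.*
3. *For subsets $A,B$ of two such clouds, $\big|e(A,B)-d|A||B|/M\big|\le\eta d\sqrt{|A||B|}$.*
4. *$H'$ has no cycle of length at most $g$.*

**Proof.** We use the theorem of Lubotzky, Phillips and Sarnak [17]. Let $r<q$ be primes congruent to 1 modulo 4, with $r$ a square modulo $q$. Then $\mathrm{PSL}_2(q)$ has an explicit set of $r+1$ generators, in inverse pairs, with two properties. No nonempty reduced word of length less than $2\log_rq$ equals the identity. All nontrivial eigenvalues of the Cayley graph have absolute value at most $2\sqrt r$.

Let $H$ have $m\ge1$ edges. Take the least prime $r\ge(10m/\eta)^2$ with $r\equiv1\pmod4$, and the least prime $q\equiv1\pmod{4r^{2g}}$. Both are polynomially bounded, the second by Linnik's theorem. By quadratic reciprocity, $r$ is a square modulo $q$.

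Reserve generators $t_1,\dots,t_m$ from distinct inverse pairs. Let $S$ be the set of generators outside these pairs, and put $d=|S|\ge r/2$. Every cloud is a copy of the group. Orient the $i$-th edge of $H$ as $uv$, and join $(u,z)$ to $(v,zt_ist_i^{-1})$ for all $z$ and all $s\in S$.

Up to relabelling, the matrix between these two clouds is the adjacency matrix of the Cayley graph of $S$. Its nontrivial eigenvalues have absolute value at most $2\sqrt r+2m\le\eta d$. Property 3 is then the expander mixing lemma.

A cycle of length at most $g$ writes the identity as a product of at most $g$ blocks $t_is^{\pm1}t_i^{-1}$. Where consecutive blocks have the same $i$, cancel $t_i^{-1}t_i$. The two letters of $S$ that become adjacent do not cancel, because a cycle does not backtrack. What remains is a nonempty reduced word of length at most $3g<2\log_rq$, a contradiction. ∎

**Theorem 6.1** *Fix $g\ge4$ and $\rho\ge1$. Suppose that $1|prec|\sum w_jC_j$ has a polynomial-time $\rho$-approximation on posets whose comparability graphs have no cycle of length at most $g$. Then for every $\varepsilon>0$ it has a polynomial-time $(\rho+\varepsilon)$-approximation on all posets.*

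**Proof.** Apply Lemma 6.1 to $G_P$, and let each red vertex of the resulting graph precede its blue neighbours. A red copy of job $i$ has processing time $p_i/M$ and weight 0. A blue copy of job $j$ has processing time 0 and weight $w_j/M$.

In a schedule of $P$, replace each job by its red copies followed by its blue copies. The result is feasible and has the same cost. So the new optimum is at most the old one.

Now take a schedule of the new instance, of cost $Z$. Let $t_i$ be the first time by which more than $(1-\eta)M$ red copies of $i$ are complete, and put $T_j=\max_{i\preceq j}t_i$. Sort the original jobs by $T_j$, breaking ties by a linear extension of $P$. This order is feasible. Every job $i$ placed no later than $j$ has $t_i\le T_j$. Hence $j$ completes by time $T_j/(1-\eta)$.

Choose $i\preceq j$ with $t_i=T_j$. Let $A$ be the set of red copies of $i$ that complete at time $T_j$ or later, so that $|A|\ge\eta M$. Let $B$ be the set of blue copies of $j$ that complete before $T_j$. There is no edge between $A$ and $B$. Property 3 gives $|A||B|\le\eta^2M^2$, and so $|B|\le\eta M$.

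It follows that $Z\ge(1-\eta)\sum_jw_jT_j$. Our schedule of $P$ therefore costs at most $Z/(1-\eta)^2$. Choose $\eta$ with $\rho/(1-\eta)^2\le\rho+\varepsilon$. ∎

**Theorem 6.2** *Fix $g\ge4$ and a nondecreasing function $\alpha$. Suppose that POK has a polynomial-time $\alpha(n)$-approximation on the incidence posets of graphs with no cycle of length at most $g$. Then DkS on $h$-vertex graphs has a polynomial-time $17\alpha(h^{O(1)})$-approximation.*

**Proof.** Let $H$ have $h$ vertices and $m\ge2$ edges, and let $2\le k\le h$; the other cases are trivial. Apply Lemma 6.1 with $\eta=1/m$ and take the incidence poset of $H'$. Vertices get processing time 1 and weight 0. Edges get processing time 0 and weight 1. The capacity is $kM$. Taking whole clouds shows that the optimum is at least $dM$ times the DkS optimum.

Let a feasible ideal contain a fraction $x_v$ of the cloud of $v$. Then $\sum_vx_v\le k$. Put $\Phi=\sum_{uv\in E(H)}x_ux_v$. By property 3, the ideal has weight at most $dM(\Phi+1)$.

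Make $k$ independent draws. Each gives $v$ with probability $x_v/k$, and gives nothing with the remaining probability. A given set of $\lfloor k/2\rfloor\ge k/3$ draws contains $v$ with probability at least $1-e^{-x_v/3}\ge x_v/4$. Using two disjoint sets of draws, both ends of an edge $uv$ appear with probability at least $x_ux_v/16$.

The method of conditional expectations now gives at most $k$ vertices spanning at least $\Phi/16$ edges. The better of this set and a single edge spans at least $(\Phi+1)/17$ edges. ∎

Let $\mathcal F$ be a finite set of finite posets, and let $g\ge4$ bound their sizes. In the restricted instances of Theorem 6.1, every subposet with at most $g$ elements is a bipartite forest. In those of Theorem 6.2, every such subposet is a thin bipartite forest. So these instances are $\mathcal F$-free unless $\mathcal F$ has a member of the corresponding kind. Together with Theorem 4.2, Lemma 5.1(a) and Theorem 5.1, this proves the two dichotomies.

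**Corollary 6.1** *Let $\mathcal F$ be a finite set of finite posets.*

*(a) If $\mathcal F$ contains a bipartite forest, then $1|prec|\sum w_jC_j$ on $\mathcal F$-free posets has a polynomial-time $(2-\beta)$-approximation for some $\beta>0$.*

*(b) Otherwise a polynomial-time $\rho$-approximation on $\mathcal F$-free posets gives a polynomial-time $(\rho+\varepsilon)$-approximation on all posets, for every $\varepsilon>0$. Under the Bansal–Khot hypothesis, no constant $\rho<2$ is then possible.*

**Corollary 6.2** *Let $\mathcal F$ be a finite set of finite posets.*

*(a) If $\mathcal F$ contains a thin bipartite forest, then POK on $\mathcal F$-free posets has a polynomial-time $O(\log^3n)$-approximation.*

*(b) Otherwise a polynomial-time polylogarithmic approximation for POK on $\mathcal F$-free posets gives one for DkS on all graphs.*

We do not know whether the ratio in Corollary 6.2(a) can be made constant.
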